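# TOO MANY ANNOTATORS: WORST-CASE THRESHOLDS FOR CONTRASTIVE LEARNING FROM CROWDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the contrastive loss whose targets are inverted $L_1$ distances between vote histograms, and show that collecting more annotations can ruin all of its population minimizers over unrestricted encoders. Throughout, the $K$ classes and the votes are balanced, and each instance receives $R$ independent votes, each correct with probability at least $1-\varepsilon$. We construct a task with $K=O(\varepsilon^{-2})$ on which the downstream mean classifier has *accuracy* $O(\varepsilon)$ at every temperature $\tau$, once $R\gtrsim\varepsilon^{-2}$ and the batch size is at least $K^2$. With a single vote, at low temperature and in the large-batch limit, its *error* on the same task is $O(\varepsilon\log(1/\varepsilon))$. On a second task, with $K$ polynomial in $1/\varepsilon$ and $1/\tau$ and batch size at least $K^2$, nonlinear classifiers fail too once $R\gtrsim\varepsilon^{-2}(1+1/(\tau\log K))$. At low temperature and in the large-batch limit, both thresholds are optimal up to constants: the first for the linear cross-entropy risk, and the second for the classification error of encoders into the unit ball.

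## 1 INTRODUCTION

When labels are unreliable, the usual remedy is to ask more people. If each annotator is right 99% of the time, a large independent crowd leaves almost no doubt about the class. One would expect a method that sees the whole histogram of votes to benefit accordingly.

Anonymous (2027) propose such a method, softened disagreement-supervised contrastive learning (SDSL). It attracts two instances in proportion to the overlap of their histograms and then fits a linear classifier on the representation. Their Proposition 1 bounds the downstream risk by the contrastive risk plus an additive term. The natural improvement would be a consistency theorem, stating that an encoder which minimizes the contrastive risk is good for classification when the annotators are reliable. We show that no such theorem holds, and find the crowd size at which it breaks.

The intuition is as follows. A random instance shares the anchor's class with probability $1/K$, and the overlap is then about one. The anchor also has about $\varepsilon R$ wrong votes. If these fall on distinct classes, each can collect an expected overlap of about $\varepsilon/K$ from the wrong votes of the other instance. Shared mistakes can therefore outweigh shared classes by a factor of $\varepsilon^2R$. The work lies in showing that an encoder of unlimited capacity then neglects the class, although it could represent both.

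Our results concern population minimizers on balanced tasks with independent votes.

- **Linear classification can fail at $R\asymp\varepsilon^{-2}$.** This happens for every minimizer and every temperature when batches are large (Proposition 1). In the large-batch limit at low temperature, a sufficiently small multiple of $\varepsilon^{-2}$ votes keeps the linear risk at a small fraction of $\log(K/\varepsilon)$ (Proposition 2).
- **Other common distances fail as well.** With exact soft labels and in the large-batch limit, the same task defeats the Hellinger and Jensen–Shannon targets. In that limit, the inner product target keeps the single-vote guarantee for every $R$ (Proposition 3).
- **Every classifier can fail at $R\asymp\varepsilon^{-2}(1+1/(\tau\log K))$.** This holds for large batches and polynomially many classes. With exact soft labels, it happens at every batch size of at least three (Proposition 4). A matching guarantee holds in the large-batch limit at low temperature, for encoders into the unit ball (Proposition 5).

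## 2 RELATED WORK

**Learning from multiple annotations.** Peterson et al. (2019) train classifiers on vote histograms with cross-entropy. That loss is linear in the histogram, so its population minimizers do not depend on $R$. The SDSL target is the histogram intersection of Swain & Ballard (1991), which is nonlinear. Kim et al. (2022) earlier used the cosine similarity of soft labels as a contrastive target. In our examples, each part of an instance suggests its own wrong classes, an idea taken from the part-dependent noise of Xia et al. (2020).

**Contrastive learning.** With clean balanced labels and enough dimensions, the minimizers of SupCon (Khosla et al., 2020) place the classes on a regular simplex (Graf et al., 2021). Arora et al. (2019) and Bao et al. (2022) relate contrastive risks to the mean classifier through Jensen's inequality, a step we reuse. We also view the targets as an operator, following HaoChen et al. (2021). Vock et al. (2026) characterize when a weighted contrastive loss attains its entropy lower bound and describe the minimizers in that case.

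Several failure modes are known. Robinson et al. (2021) and Saunshi et al. (2022) show that *some* minimizers of self-supervised losses transfer badly. Xue et al. (2023) prove feature suppression for minimum-norm linear minimizers of a spectral loss. Nguyen et al. (2026) show that severe class imbalance merges minority classes.

Our failures affect *every* minimizer, with balanced classes, unrestricted dimension and nearly perfect supervision. We know of no earlier result that identifies a number of annotations beyond which contrastive minimizers fail.

## 3 METHODOLOGY

We first fix the model, then treat linear and arbitrary classifiers in turn. All proofs are in Appendix A.

### 3.1 PRELIMINARIES

A task consists of a finite set $\mathcal X$ with a distribution $\mu$ of full support, a ground truth $y:\mathcal X\to[K]$ with $K\ge2$, and a distribution $\eta(x)$ of votes for each instance. For $0<\varepsilon\le1/4$, we call it an *$\varepsilon$-task* if, for all $x$ and $k$,
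$$\eta_{y(x)}(x)\ge1-\varepsilon,\qquad \mathbb P(y=k)=\mathbb E\,\eta_k=1/K. \tag{1}$$
The soft label $s$ of a sampled instance is the normalized histogram of $R$ independent votes from $\eta(x)$. We write $R=\infty$ for $s=\eta(x)$. By Hoeffding's inequality, the majority vote errs with probability at most $e^{-R/8}$.

A batch of size $B$ has an anchor $(x,s)$ and $n=B-1$ candidates $(x_b,s_b)$, all i.i.d. The SDSL weights $\alpha_b$ sum to one and are proportional to $\kappa(s,s_b)$, where
$$\kappa(s,s')=1-\tfrac12\|s-s'\|_1=\sum_k\min(s_k,s'_k).$$
If all overlaps vanish, we take uniform weights. Put $\beta=1/\tau$ and $G(x,x')=\langle f(x),f(x')\rangle$. The SDSL risk of an encoder $f$, less the constant $\log n$, is
$$L(G)=\mathbb E\Big[-\beta\sum_b\alpha_bG(x,x_b)+\log\frac1n\sum_be^{\beta G(x,x_b)}\Big]. \tag{2}$$
Its large-batch limit, written $B=\infty$, is $L=-\mathbb E[a(x,x')\log p(x,x')]$ with independent $x,x'\sim\mu$. Here
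$$a(x,x')=\mathbb E\Big[\frac{\kappa(s,s')}{D(s)}\,\Big|\,x,x'\Big],\quad D(s)=\mathbb E_{x',s'}\kappa(s,s'),\quad p(x,x')=\frac{e^{\beta G(x,x')}}{\mathbb E_{x''}e^{\beta G(x,x'')}}.$$
Since $\kappa(s,s')\ge\langle s,s'\rangle$, we have $D\ge1/K$ and $a\le K$.

A *minimizer* is a global minimizer of $L$ among all encoders into a Euclidean unit ball of any dimension. Propositions 1–4 also hold for minimizers over the unit sphere of $\mathbb R^d$ with $d\ge|\mathcal X|$. For Proposition 1, $d\ge21q$ suffices.

The downstream risk is the best soft-label cross-entropy,
$$\mathcal R_{\rm lin}(f)=\inf_W\mathbb E\Big[-\sum_k\eta_k(x)\log\operatorname{softmax}(Wf(x))_k\Big].$$
The *mean classifier* of Anonymous (2027) has rows $w_k=K\,\mathbb E[\eta_kf]$. We scale its scores by $\beta$, which does not change its predictions. Ties are broken by a fixed order of the classes. The letters $c,C$ denote positive absolute constants.

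### 3.2 LOSING LINEAR SEPARABILITY

Both of our tasks come from one template. Let $V=\mathbb F_2^r$ and $q=2^r$. Let $S\subseteq\mathbb Z_M$ contain $0$ and have $m$ elements.

The classes are the $K=Mq^2$ triples in $\mathbb Z_M\times V\times V$. The *block* $(l,v)$ consists of the $q$ classes $(l,v,\cdot)$. An instance is a triple $x=(i,u,t)$ with $i\in\mathbb Z_M$, $u\in V^{i+S}$ and $t\in V$. It *carries* the $m$ blocks $(l,u_l)$ with $l\in i+S$, and
$$y(x)=(i,u_i,t),\qquad \eta(x)=(1-\varepsilon)\,\mathbf e_{y(x)}+\varepsilon\operatorname{Unif}(\text{classes in the carried blocks}). \tag{3}$$

- In the **parity task**, $M=7$ and $S=\{0,1,3\}$, and we keep only the instances with $t=u_{i+1}+u_{i+3}$.
- In the **product task**, $S=\mathbb Z_M$, so $m=M$, and $t$ is unconstrained.

In both, $\mu$ is uniform. Rotations of the positions and translations of the coordinates preserve the task, up to relabeling the classes. In the parity task, the translation of $t$ is determined by that of $u$. These symmetries are transitive on instances and on classes, so (1) holds.

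**Proposition 1.** *Consider the parity task with $q\ge C/\varepsilon$, so that $K=7q^2$. Let $C/\varepsilon^2\le R\le\infty$, $K^2\le B\le\infty$ and $\tau>0$. Then every minimizer $f$ satisfies*
$$\mathcal R_{\rm lin}(f)\ge\log q\ge\tfrac13\log K,$$
*and its mean classifier has accuracy at most $1/q$. Moreover, the accuracy of every linear classifier on $f$ is bounded by a function of $q$ alone that tends to zero as $q\to\infty$.*

For comparison, the encoder $\mathbf e_{y(x)}$ has linear risk at most $\varepsilon\log(eK/\varepsilon)$. Hence the excess linear risk admits no general bound that vanishes with the excess SDSL risk. The next result shows that order $\varepsilon^{-2}$ votes are needed for the linear risk to be this large.

**Proposition 2.** *Consider any $\varepsilon$-task with $B=\infty$ and $\tau\le1/\log(K/\varepsilon)$. Then every minimizer satisfies*
$$\mathcal R_{\rm lin}(f)\le5\,(2\varepsilon+\varepsilon^2R)\log(K/\varepsilon).$$
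*If $2\varepsilon+\varepsilon^2R\le1$, the mean classifier satisfies this bound.*

A misclassified instance costs at least $(1-\varepsilon)\log2>1/2$ in cross-entropy. Now take the parity task with $q\asymp1/\varepsilon$ in the setting of Proposition 2. One annotation gives the mean classifier error $O(\varepsilon\log(1/\varepsilon))$, while $C/\varepsilon^2$ annotations give it accuracy $O(\varepsilon)$.

#### 3.2.1 Changing the Target

Call $\varphi:[0,1]^2\to[0,1]$ *mean-like* if it is continuous, nondecreasing in each argument, and satisfies $\varphi(v,v)=v$ and $\varphi(v,0)=\varphi(0,v)=0$. The total variation, squared Hellinger, triangular and Jensen–Shannon divergences, scaled to $[0,1]$, all have the form $1-\sum_k\varphi(s_k,s'_k)$ with $\varphi$ mean-like.

**Proposition 3.** *Let $B=\infty$.*

*(a) Fix $\varepsilon$ and a mean-like $\varphi$, and replace $\kappa$ by $\sum_k\varphi(s_k,s'_k)$. For $R=\infty$ and all sufficiently large $q$, the conclusions of Proposition 1 hold on the parity task at every temperature.*

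*(b) Replace $\kappa$ by $\langle s,s'\rangle$. For every $\varepsilon$-task, every $R$ and every $\tau\le1/\log(K/\varepsilon)$, all minimizers satisfy $\mathcal R_{\rm lin}(f)\le15\varepsilon\log(K/\varepsilon)$.*

All of these targets reduce to SupCon on one-hot labels, so that property alone does not distinguish the safe ones.

### 3.3 COMPLETING THE PICTURE

A nonlinear classifier might recover what a linear one misses. With more votes, however, the encoder can discard the information altogether.

**Proposition 4.** *In each of the following cases, every minimizer on the product task is a function of $(i,u)$ alone. Consequently, every classifier applied to $f(x)$ has accuracy at most $1/q\le K^{-1/3}$.*

*(a) $q\ge C(1+1/\tau)^2/\varepsilon$, $m=1+\lceil4/(\tau\log q)\rceil$, $K^2\le B\le\infty$, and*
$$R\ge\frac C{\varepsilon^2}\Big(1+\frac1{\tau\log K}\Big).$$

*(b) $m=1+\lceil64/\tau\rceil$, $q\ge\max\{m,65/\varepsilon\}$, $R=\infty$, and $3\le B<\infty$.*

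In both cases $K$ can be taken polynomial in $1/\varepsilon$ and $1/\tau$.

**Proposition 5.** *Consider any $\varepsilon$-task with $B=\infty$. For every minimizer over the unit ball, some classifier applied to $f(x)$ has error at most*
$$48\varepsilon+\sqrt{8\,(1+2\varepsilon+\varepsilon^2R)\,\tau\log K}.$$

To compare the bounds, let $B=\infty$, $\varepsilon\le c$, $K\ge1/\varepsilon$ and $\tau\log K\le c$. For the values of $K$ covered by the constructions, the two columns below match up to constants.

| | On every $\varepsilon$-task | On some $\varepsilon$-task |
|---|---|---|
| Linear risk | at most $0.01\log K$ if $R\le c/\varepsilon^2$ | at least $\frac13\log K$ if $R\ge C/\varepsilon^2$ |
| Best accuracy of any classifier | at least $0.99$ if $R\le c/(\varepsilon^2\tau\log K)$ | at most $K^{-1/3}$ if $R\ge C/(\varepsilon^2\tau\log K)$ |

## 4 A SMALL EXAMPLE

Information can already be lost at $K=30$ and $\tau=1$, the values Anonymous (2027) use to test their risk bound. Take one instance per class and split the classes into two groups of 15. A vote is the true class with probability $4/5$ and is otherwise uniform in its group. Let $R=B=\infty$, and consider the encoder that sends the two groups to $+1$ and $-1$.

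In the notation of Appendix A.1, $A-P$ has eigenvalue $0$ on constants, $1-\tanh1>0.238$ on the group sign, and $4/19<0.211$ on within-group contrasts. The Gram matrix of this encoder is thus the unique feasible maximizer of $[A-P,\cdot\,]$. By convexity, it is the unique minimizer of $L$, and no downstream classifier exceeds accuracy $1/15$. With one vote, the last eigenvalue is $16/25$ and this encoder is no longer optimal.

**Limitations.** The thresholds are worst-case statements with large constants, and we make no claim about benchmark datasets or finite-sample training. Propositions 2 and 5 are proved only for $B=\infty$. The first threshold is sharp for cross-entropy. For linear classification error, a factor of $\log K$ remains between our bounds on $R$.

## 5 CONCLUSION

Histogram overlap can amplify shared annotation mistakes by a factor of order $\varepsilon^2R$. This rules out a general consistency theorem for SDSL. In the large-batch, low-temperature regime it yields two sharp worst-case thresholds, and an inner product target avoids both. The thresholds for small batches remain open.

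## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## REFERENCES

Anonymous. Contrastive learning from crowds. Submitted to *ICLR*, 2027.

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

H. Bao, Y. Nagano, and K. Nozawa. On the surrogate gap between contrastive and supervised losses. *ICML*, 2022.

H. Furstenberg and Y. Katznelson. A density version of the Hales–Jewett theorem. *Journal d'Analyse Mathématique*, 1991.

F. Graf, C. Hofer, M. Niethammer, and R. Kwitt. Dissecting supervised contrastive learning. *ICML*, 2021.

J. Z. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. *Journal of Mathematical Physics*, 1968.

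P. Khosla et al. Supervised contrastive learning. *NeurIPS*, 2020.

J. Kim, H. Lee, J. Chang, and S. M. Park. Generalized supervised contrastive learning. arXiv:2206.00384, 2022.

T. Nguyen, S. Aeron, D. R. Brown III, and P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.

J. C. Peterson, R. M. Battleday, T. L. Griffiths, and O. Russakovsky. Human uncertainty makes classification more robust. *ICCV*, 2019.

J. Robinson et al. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

M. J. Swain and D. H. Ballard. Color indexing. *International Journal of Computer Vision*, 1991.

R. Vock, E. Duchesnay, and B. Dufumier. A unified geometric framework for weighted contrastive learning. arXiv:2605.13943, 2026.

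X. Xia et al. Part-dependent label noise: Towards instance-dependent label noise. *NeurIPS*, 2020.

Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, and B. Mirzasoleiman. Which features are learnt by contrastive learning? On the role of simplicity bias in class collapse and feature suppression. *ICML*, 2023.

## A APPENDIX

### A.1 OPTIMALITY AND THE TARGET OPERATOR

Let $A(x,x')$ be the probability that a candidate drawn with weights $\alpha_b$ equals $x'$, given the anchor $x$. Define $P$ in the same way from the softmax weights. Their large-batch versions $A_\infty,P_\infty$ have densities $a,p$ with respect to $\mu$. Inner products of functions and operator norms are taken in $L^2(\mu)$. We write
$$[Q,H]=\sum_{x,x'}\mu(x)Q(x,x')H(x,x').$$

The feasible Gram matrices are the positive semidefinite ones with diagonal at most one. They form a compact convex set. The risk $L$ is convex, and its derivative in direction $H$ is $\beta[P-A,H]$. Thus a minimizer $G$ satisfies
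$$[A-P,H]\le\lambda:=[A-P,G]\quad\text{for every feasible }H. \tag{4}$$
Taking $H=0$ gives $\lambda\ge0$.

**Lemma 1.** *On either task, the average $\bar G$ of a minimizer $G$ over the symmetry group is a minimizer, and $\ker\bar G\subseteq\ker G$. At an invariant minimizer, $\langle h,(A-P)h\rangle\le\lambda$ for every unit $h$. Equality holds if $h$ is an eigenvector of the minimizer with positive eigenvalue.*

*Proof.* The first statement follows from convexity and positive semidefiniteness. By transitivity, the group average of $h\otimes h$ has unit diagonal, so (4) gives the inequality. Finally, write the minimizer as $\sum_jc_jh_j\otimes h_j$ in an orthonormal eigenbasis containing $h$. Then $c_j\ge0$, $\sum_jc_j\le1$ and $\lambda=\sum_jc_j\langle h_j,(A-P)h_j\rangle$. This forces equality whenever $c_j>0$. □

An invariant minimizer has constant diagonal, and adding a constant to $G$ does not change $L$. The minimum is therefore attained on the unit sphere. This justifies the remark on spheres in Section 3.1 for both tasks.

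Let $A_0$ be the Markov matrix that picks a uniform block carried by $x$, and then a uniform instance carrying that block.

**Lemma 2.** *On either task, and for any invariant $G$,*
$$\|A-A_0\|\le\frac{64}{\varepsilon^2R}+\frac{66}{\varepsilon q}+\sqrt{\frac Kn},\qquad\|P-P_\infty\|\le\sqrt{\frac{|\mathcal X|}n}.$$

*Proof.* All absolute row and column sums of an invariant matrix are equal. By Schur's test, it suffices to bound the $\ell_1$ norm of a row.

*Finite batches.* Suppose that i.i.d. candidates have weights $w_b\ge0$ of mean one. The normalized weights differ from $(w_b/n)_b$ by $|1-\frac1n\sum_bw_b|$ in $\ell_1$, even when all weights vanish. The expectation of this difference is at most $\sqrt{\sup w/n}$. Taking $w=\kappa/D\le K$, conditionally on the anchor's soft label, gives $\|A-A_\infty\|\le\sqrt{K/n}$. Taking $w=p\le|\mathcal X|$ gives the bound on $P$.

*The limiting target.* Fix the anchor $x$ with class $y$. Put $p_0=\varepsilon/(mq)$ and $\phi(v)=\mathbb E\min(v,N/R)$, where $N\sim\operatorname{Bin}(R,p_0)$. An instance carries the block of its own class. Hence
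$$\mathbb E[\min(s_k,s'_k)\mid s,x']=\phi(s_k)\,\mathbb 1[x'\text{ carries the block of }k]+\phi_1(s_k)\,\mathbb 1[y(x')=k]$$
for a function $\phi_1$ with $0\le\phi_1(v)\le v$.

Let $T_k=mq\,\phi(s_k)\in[0,\varepsilon]$ and $T=\sum_{k\ne y}T_k$. Each block is carried with probability $mq/K$, so $KD(s)\le T+2$. Given $s$, the target is therefore a mixture in which class $k$ contributes weight at least $T_k/(T+2)$ to the uniform law on the carriers of its block.

The $mq-1$ possible wrong classes are exchangeable, and each carried block contains at least $q-1$ of them. It follows that, entrywise,
$$A_\infty\ge\Big(1-\frac1q\Big)\,\mathbb E\Big[\frac T{T+2}\Big]A_0. \tag{5}$$

The conditional law of one multinomial count is stochastically decreasing in another, and $\phi$ is nondecreasing. The $T_k$ thus have nonpositive covariances, so $\operatorname{Var}T\le\mathbb ET$. Chebyshev's inequality gives
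$$\mathbb E\frac2{T+2}\le\mathbb P\Big(T\le\frac{\mathbb ET}2\Big)+\frac4{\mathbb ET}\le\frac8{\mathbb ET}.$$

Let $N'$ be an independent copy of $N$ and put $v=Rp_0$. With $0/0=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\min(N,N')\ge\mathbb E\frac{NN'}{N+N'}\ge\frac{(\mathbb ENN')^2}{\mathbb E[NN'(N+N')]}\ge\frac{v^2}{2(1+v)}.$$
Since $\mathbb ET=mq(mq-1)\,\mathbb E\min(N,N')/R$, we obtain
$$\frac1{\mathbb ET}\le\frac4{\varepsilon^2R}+\frac4{\varepsilon mq}.$$
This also holds for $R=\infty$, where $T=(mq-1)\varepsilon$.

The coefficient in (5) is thus at least $1-32/(\varepsilon^2R)-33/(\varepsilon q)$. The rows of $A_\infty$ and $A_0$ differ in $\ell_1$ by at most twice the missing mass. □

### A.2 PROOFS

**Proof of Proposition 1.** We use two published results.

**Lemma 3** (Griffiths inequalities; Kelly & Sherman, 1968). *Let $\chi_\xi(z)=(-1)^{\xi\cdot z}$ on $\mathbb F_2^N$. Under a law proportional to $\exp(\sum_\xi J_\xi\chi_\xi)$ with all $J_\xi\ge0$, we have $\mathbb E\chi_\xi\ge0$ and $\mathbb E\chi_{\xi+\xi'}\ge\mathbb E\chi_\xi\,\mathbb E\chi_{\xi'}$.*

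**Lemma 4** (Furstenberg & Katznelson, 1991). *For a fixed finite alphabet $\Sigma$, the largest density of a subset of $\Sigma^r$ containing no combinatorial line tends to zero as $r\to\infty$. A combinatorial line is obtained by letting a nonempty set of coordinates run together through $\Sigma$ while the others stay fixed.*

*Minimizers are additive.* For large $C$, both norms in Lemma 2 are at most $\theta=1/2000$. Let $G$ be an invariant minimizer. The functions
$$h_{i,\xi}(j,u)=\sqrt7\,\mathbb 1[j=i]\,\chi_\xi(u),\qquad\xi\in V^{i+S},$$
form an orthonormal basis. Call $\xi$ *mixed* if at least two of its three components are nonzero.

Distinct translates of $S$ share exactly one position. So if $\xi$ is mixed, no other basis function transforms like $h_{i,\xi}$ under the translations $V^7$. Hence $h_{i,\xi}$ is an eigenvector of $G$.

For mixed $\xi$ we have $A_0h_{i,\xi}=0$, because conditioning on a block fixes only one coordinate. If $\xi$ has exactly one nonzero component, then $\langle h_{i,\xi},A_0h_{i,\xi}\rangle=1/9$. Indeed, the relevant block is chosen with probability $1/3$, and a third of its carriers have first coordinate $i$.

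Fix $i$ and put $\rho(\xi)=\langle h_{i,\xi},P_\infty h_{i,\xi}\rangle$. By invariance, $G((i,u),(i,u+z))=g(z)$ for some function $g$. Its Fourier coefficients are nonnegative because $G$ is positive semidefinite. We have $\rho(\xi)=\pi\,\mathbb E\chi_\xi$, where the expectation is under the law proportional to $e^{\beta g}$, and $\pi\le1$ is the probability that $P_\infty$ preserves $i$. Lemma 3 gives
$$\rho(\xi)\ge\prod_{l:\,\xi_l\ne0}\rho(\xi^{(l)})\ge0, \tag{6}$$
where $\xi^{(l)}$ keeps only component $l$.

Suppose that a mixed $h_{i,\xi}$ has positive eigenvalue in $G$. Lemma 1 gives $0\le\lambda\le2\theta-\rho(\xi)$, so both $\lambda$ and $\rho(\xi)$ are at most $2\theta=10^{-3}$. Applied to each nonzero $\xi^{(l)}$, Lemma 1 gives
$$\rho(\xi^{(l)})\ge\tfrac19-2\theta-\lambda>\tfrac1{10}.$$
Then (6) yields $\rho(\xi)>10^{-3}$, a contradiction.

By the kernel statement of Lemma 1, every minimizer is orthogonal to all mixed basis functions. That is,
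$$f(i,u)=f_{i,0}(u_i)+f_{i,1}(u_{i+1})+f_{i,3}(u_{i+3}). \tag{7}$$
In particular, its Gram matrix has rank at most $21q$.

*Cross-entropy and the mean classifier.* Given the class $(i,v,t)$, each of $u_{i+1}$ and $u_{i+3}$ is uniform. By (7), the class mean of $f$ does not depend on $t$. By (3), $\mathbb E[\eta_kf]$ then depends only on the block of $k$. The mean classifier can therefore predict only one class of each block, so its accuracy is at most $1/q$.

For any $W$, average its rows within each block. This preserves the linear term of the cross-entropy and, by Jensen's inequality, does not increase the log-sum-exp term. After averaging, every predicted probability is at most $1/q$. Hence $\mathcal R_{\rm lin}(f)\ge\log q$.

*All linear classifiers.* Fix $i$ and $u_i$, and view $f$ as a function of the other two coordinates. For $z\ne0$, (7) gives
$$f(v,w)+f(v+z,w+z)=f(v+z,w)+f(v,w+z).$$
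The two instances on the left share one class, and those on the right share another. Linear decision regions are convex and disjoint, so the four instances cannot all be classified correctly. Every combinatorial line in $V^2=(\mathbb F_2^2)^r$ is such a quadruple. Lemma 4 completes the proof. □

**Proof of Proposition 2.** Put $\delta=2\varepsilon+\varepsilon^2R$ and $\gamma=1/(1+\delta)$. Since $\mathcal R_{\rm lin}\le\log K$, we may assume $\delta\le1$.

*Bounding the target.* By (1), $\mathbb E[s'_k\mathbb 1[y(x')\ne k]]\le\varepsilon/K$. For each $k$ in the support of $s$, bound $\min(s_k,s'_k)$ by $s_k$ if $y(x')=k$, and by $s'_k$ otherwise. This gives $KD(s)\le1+\varepsilon|\operatorname{supp}s|$.

Given $x$ and its first vote $v_1$, the expected size of the support is at most $2+\varepsilon R$. Jensen's inequality gives, for any value of $\delta$,
$$\mathbb E[1/D(s)\mid x,v_1]\ge\gamma K. \tag{8}$$
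Let $a_1(x,x')=K\langle\eta(x),\eta(x')\rangle$, which is a probability density in $x'$. By $\kappa\ge\langle s,s'\rangle$ and exchangeability of the votes,
$$a(x,x')\ge\mathbb E[\eta_{v_1}(x')/D(s)\mid x,x']\ge\gamma\,a_1(x,x').$$
Thus $a=\gamma a_1+(1-\gamma)a_2$ for a density $a_2\le K/(1-\gamma)$.

*Bounding the risk from below.* Let $\mathcal R_{\rm mean}$ be the cross-entropy of the mean classifier. Then
$$L\overset{\rm(i)}\ge-\gamma\,\mathbb E[a_1\log p]-(1-\gamma)\log\frac K{1-\gamma}\overset{\rm(ii)}\ge\gamma\mathcal R_{\rm mean}-\log K+(1-\gamma)\log(1-\gamma). \tag{9}$$
The two steps use:

(i) $\mathbb E[a_2\log p]\le\log\mathbb E[a_2p]$ and $\mathbb Ep=1$;

(ii) $\mathbb E_{x'}[a_1G]=\sum_k\eta_k(x)\langle f(x),w_k\rangle$ and $\mathbb E_{x'}e^{\beta G}\ge\frac1K\sum_ke^{\beta\langle f(x),w_k\rangle}$. The latter is Jensen's inequality under each density $K\eta_k$.

*Bounding the minimum from above.* Put $\ell=\log(K/\delta)\le\beta$. Take $G=1-\tau\ell\,\mathbb 1[y(x)\ne y(x')]$, which is a Gram matrix of unit vectors. The weight that $a$ gives to pairs of different classes is at most $1-\gamma(1-\varepsilon)^2\le2\delta$. Hence
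$$\min L+\log K\le2\delta\ell+\log(1+Ke^{-\ell})\le2\delta\ell+\delta.$$
Combining this with (9), and using $2\varepsilon\le\delta\le1$, we obtain at any minimizer
$$\mathcal R_{\rm mean}\le(1+\delta)(2\delta\ell+\delta)+\delta\log\frac{1+\delta}\delta\le5\delta\ell+2\delta\le5\delta\log\frac K\varepsilon.\qquad\square$$

**Proof of Proposition 3.** (a) Let $j$ be the number of blocks that $x$ and $x'$ both carry. The density of $A_0$ is proportional to $j$, and $\mathbb E_{x'}j=9/(7q)$. Put $p_0=\varepsilon/(3q)$ and $\omega=\max\{\varphi(1,p_0),\varphi(p_0,1)\}$, which tends to zero as $q\to\infty$.

Only classes in shared blocks contribute to the similarity. Each contributes $p_0$, except that $y(x)$ and $y(x')$ may contribute more. Thus
$$0\le\sum_k\varphi(\eta_k(x),\eta_k(x'))-\frac{\varepsilon j}3\le2\omega j+\mathbb 1[y(x)=y(x')].$$
Normalizing gives $A\ge(1-6\omega/\varepsilon-1/(3\varepsilon q))A_0$ entrywise, so $\|A-A_0\|\to0$. The proof of Proposition 1 used only this closeness and the invariance of $A$.

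(b) For the inner product, $D=1/K$ and $a=a_1$ for every $R$. This is the SDSL target for $R=1$, so Proposition 2 applies with $\delta\le3\varepsilon$. □

**Proof of Proposition 4.** We first give a condition under which the encoder spends none of its norm on $t$.

**Lemma 5.** *On the product task, let $A_*$ be a symmetric Markov matrix whose entries depend only on $(u,u')$. Suppose that its largest eigenvalue on mean-zero functions is $\sigma$, attained by every mean-zero function of a single $u_l$. Put $\zeta=2\beta/m$ and $\theta=\|A-A_*\|$. If*
$$\theta<\frac\sigma8\qquad\text{and}\qquad\frac{m(e^\zeta-1-\zeta)}{q-1}\le\frac{\beta\sigma}2, \tag{10}$$
*then no minimizer depends on $t$.*

*Proof.* Let $F(\beta)=-\min L$ at inverse temperature $\beta$. This is the maximum of a concave function of $\beta G$ over positive semidefinite matrices with diagonal at most $\beta$. Hence $F$ is concave. Bounding the logarithm in (2) below by the average exponent gives $F(\beta)\le\beta(\sigma+\theta)$.

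Next, let $\psi(0)=1$ and $\psi(v)=-1/(q-1)$ for $v\ne0$. The matrix $\frac1m\sum_l\psi(u_l+u'_l)$ is feasible, and its range lies in the $\sigma$-eigenspace. Since $|\psi|\le1$, $\mathbb E\psi=0$ and $\mathbb E\psi^2=1/(q-1)$, we have
$$\mathbb Ee^{\zeta\psi}\le1+\frac{e^\zeta-1-\zeta}{q-1}.$$
Use this matrix at inverse temperature $2\beta$ and move the expectation inside the logarithm in (2). By (10), this gives $F(2\beta)\ge2\beta(\sigma-\theta)-\beta\sigma/2$. Therefore
$$\frac{F(2\beta)-F(\beta)}\beta\ge\frac\sigma2-3\theta>\theta. \tag{11}$$

Now let $G$ be an invariant minimizer. Write its encoder as $f=f_0+f_1$, where $f_0$ is the average over $t$, and let $G_0,G_1$ be the corresponding Gram matrices. Invariance under translations of $t$ gives $G_0(x,x')=\mathbb E_{t'}G(x,x')$ and $G=G_0+G_1$. By transitivity, $|f_1|^2$ is a constant $w$. So $G_0$ has diagonal at most $1-w$.

By Jensen's inequality over the candidates' coordinates $t$, replacing $G$ by $G_0$ does not increase the logarithmic term of (2). Since $A_*f_1=0$, it increases the linear term by at most $\beta\theta w$. Thus
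$$F(\beta)-F(\beta(1-w))\le\beta\theta w.$$
If $w>0$, this contradicts (11) and concavity. So $w=0$, and Lemma 1 extends the conclusion to all minimizers. □

*Case (a).* Take $A_*=A_0$, which is the average of the $m$ conditional expectations given $u_l$. Then $\sigma=1/m$. For large $C$ we have $\sqrt q\ge5m$, $K\le q^3$ and $m\le2+12\beta/\log K$, and Lemma 2 gives $\theta<1/(8m)$. Since $e^\zeta\le\sqrt q$,
$$\frac{m(e^\zeta-1-\zeta)}{q-1}\le\frac{m\zeta e^\zeta}{q-1}\le\frac{2\beta\sqrt q}{q-1}\le\frac\beta{2m}.$$
Thus (10) holds.

*Case (b).* Let $j$ count the positions at which $u$ and $u'$ agree. For $R=\infty$, (3) gives
$$\kappa=\varepsilon j/m+(1-\varepsilon)\,\mathbb 1[y(x)=y(x')].$$
Let $A_*$ be the target matrix at batch size $B$ built from the similarity $j$. Its density is $n\,\mathbb E[j/(j+N)]$, where $N\sim\operatorname{Bin}((n-1)m,1/q)$ and $0/0$ is read as $1/n$.

Put $z(v)=1-(1-v)/q$, so that $\mathbb Ev^N=z(v)^{(n-1)m}$. For $N\ge1$ we have $j/(j+N)=1-N\int_0^1v^{j+N-1}dv$. The density therefore equals $n-\int v^j\,d\nu(v)$, with $0^0=1$. Here $\nu$ is the positive measure on $[0,1]$ with density $n\frac d{dv}z(v)^{(n-1)m}$ and an atom of mass $(n-1)z(0)^{(n-1)m}$ at $0$.

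The kernel $v^j$ is a product over positions. So a character of $u$ with $k\ge1$ nonzero components has $A_*$-eigenvalue $-\int(z-1)^kz^{m-k}d\nu$. As $1-z\le z$, this is largest at $k=1$. Integration by parts gives
$$\sigma=\frac{n-1}{nm-1}\,\pi\ge\frac\pi{2m},\qquad\pi:=1-(1-1/q)^{nm-1}.$$

In a given batch, the weights defining $A$ and $A_*$ differ in $\ell_1$ by at most twice the share of the total overlap due to the same-class terms. Summing over candidates and applying Schur's test,
$$\theta\le\frac{2n}K\,\mathbb E\frac1{1+\varepsilon N/m}\le\frac{2nm}{\varepsilon K}\,\mathbb E\frac1{1+N}\le\frac{2nm}{\varepsilon K}\cdot\frac{q\pi}{(n-1)m}\le\frac{8\sigma}{\varepsilon q}<\frac\sigma8.$$
The third step uses $\mathbb E(1+N)^{-1}=q(1-(1-1/q)^{k})/k$ with $k=(n-1)m+1\le nm-1$.

Finally, $\pi\ge1-e^{-m/q}\ge m/(2q)$, so $\sigma\ge1/(4q)$. Since $m\ge64\beta$, we have $\zeta\le1$ and
$$\frac{m(e^\zeta-1-\zeta)}{q-1}\le\frac{2m\zeta^2}q=\frac{8\beta^2}{mq}\le\frac\beta{8q}\le\frac{\beta\sigma}2.$$
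Thus (10) holds again.

In both cases $t$ is uniform and independent of $f(x)$, which gives the accuracy bound. □

**Proof of Proposition 5.** We may assume $\varepsilon<1/48$ and $R<\infty$. Keep $\gamma=1/(1+2\varepsilon+\varepsilon^2R)$, and write $y=y(x)$ and $y'=y(x')$.

*Bounding $\lambda$.* Convexity gives $0=L(0)\ge L(G)+\beta\lambda$. Also $-L(G)\le\log\mathbb E[ap]\le\log K$. Hence $\lambda\le\tau\log K$.

*Comparing target weights.* Put $\rho(x)=\mathbb E[1/D(s)\mid x]$, which is at least $\gamma K$ by (8). Each class contributes between $0$ and $1/K$ to $D(s)$, and $D\ge1/K$. Changing one vote increases only one contribution, so it at most doubles $D$. Resampling the first vote therefore gives
$$\mathbb E[(1-s_y)/D(s)\mid x]=\mathbb E[\mathbb 1[v_1\ne y]/D(s)\mid x]\le2\varepsilon\rho(x).$$
Since $s_ys'_y\le\kappa(s,s')\le(1-s_y)+s'_y$, it follows that
$$a(x,x')\ge\rho(x)/2\ \text{ if }y=y',\qquad a(x,x')\le3\varepsilon\rho(x)\ \text{ if }y\ne y'. \tag{12}$$

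*Removing the easy classes.* For a set $\mathcal C$ of classes, and for $k,y\in\mathcal C$, define
$$\pi_k(x)=\mathbb P\big(y'=k\mid f(x')=f(x),\ y'\in\mathcal C\big),\quad e(x)=1-\pi_y(x),\quad\bar e_k=\mathbb E[e(x)\mid y=k].$$
Let $\Phi(\mathcal C)$ be the least probability, over classifiers applied to $f$, of drawing an instance with $y\in\mathcal C$ and misclassifying it. Predicting at random from $\pi(x)$ shows that $\Phi(\mathcal C)\le\frac1K\sum_{k\in\mathcal C}\bar e_k$.

Consider a level set of $f$ in which class $k$ has mass $b$ and the other classes of $\mathcal C$ have mass $b'$. Removing $k$ lowers its contribution to $\Phi$ by at most $\min(b,b')\le2bb'/(b+b')$. Summing over level sets, $\Phi$ drops by at most $2\bar e_k/K$.

Start with $\mathcal C=[K]$ and repeatedly remove a class with $\bar e_k<24\varepsilon$, recomputing after each removal. The final set, which may be empty, has $\bar e_k\ge24\varepsilon$ for all its classes, and
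$$\Phi([K])\le48\varepsilon+\frac1K\sum_{k\in\mathcal C}\bar e_k. \tag{13}$$

*Testing optimality.* Let $g(x)=\mathbf e_y-\pi(x)$ if $y\in\mathcal C$, and $g(x)=0$ otherwise. Let $H$ be its Gram matrix. Then $H/2$ is feasible. Since $\mathbb E[g\mid f]=0$ and $p(x,x')$ depends on $x'$ only through $f(x')$, we have $[P,H]=0$. So (4) gives $[A,H]\le2\lambda$.

Let $y,y'\in\mathcal C$. If $y=y'$, then $H(x,x')\ge e(x)e(x')$. Otherwise, $H(x,x')\ge-e(x)\pi_y(x')-\pi_{y'}(x)$. Integrated over the $x'$ with $y'\in\mathcal C\setminus\{y\}$, each of the two subtracted terms is at most $e(x)/K$. By (12),
$$\mathbb E_{x'}[a(x,x')H(x,x')]\ge\frac{\rho(x)}K\,e(x)\Big(\frac{\bar e_y}2-6\varepsilon\Big)\ge\frac\gamma4\,e(x)\,\bar e_y.$$
Averaging over $x$ gives
$$\frac1K\sum_{k\in\mathcal C}\bar e_k^{\,2}\le\frac{8\lambda}\gamma\le\frac{8\tau\log K}\gamma.$$
The claim follows from (13) and the Cauchy–Schwarz inequality. □
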